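# The Batch Complexity of Pure Exploration When Batches Can Be Interrupted

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample efficient pure exploration needs a number of batches that grows with the complexity $T^\star$ of the instance. A batch fixes two things in advance: how the samples are split between the $K$ arms, and how many are taken. We ask how many batches are needed if only the split is fixed, so that a batch can be interrupted. For every problem whose answer depends on the signs of finitely many linear forms, we determine the smallest $\gamma$ for which the sample complexity $T^\star(\ln(1/\delta)+\gamma\ln\ln T^\star)$ is attainable, to first order and uniformly over instances, with $O((\ln T^\star)^\alpha)$ batches.

If the answer regions are convex, the optimal value $\gamma=1$ takes at most $K+1$ batches, however hard the instance. The number needed is $\log_2\log_2K+O(1)$ for thresholding bandits and $\Theta(\sqrt K)$ for best arm identification. Without convexity the growth can persist: for deciding whether some arm is above a threshold, the optimal exponent is exactly $\alpha=(K-\gamma)/(K-1)$.

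## 1 Introduction

In a multi-armed bandit, an agent repeatedly selects one of several distributions and observes a sample from it. In pure exploration, the agent wants to answer a question about their means, such as which treatment works best. Adapting to the observations saves samples, but each adaptation can be expensive. This is the reason for studying batched algorithms.

Tuynman and Degenne (2025) showed that, for small error probability, the number of batches of a sample efficient algorithm grows almost like the logarithm of the complexity of the instance. In their model the agent can neither modify a batch nor end it early. These two restrictions need not come together. A trial can often be monitored continuously, while a change of its randomization ratios requires a new protocol.

Which restriction is responsible for the logarithm? With two Gaussian arms of equal variance, it is the second, since uniform sampling is optimal for finding the best arm. We answer the question for general problems.

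### 1.1 Fixed Confidence Pure Exploration

There are $K\ge2$ arms with $1$-sub-Gaussian distributions and mean vector $\mu\in\mathbb R^K$. Our lower bounds use only Gaussian arms with variance $1$.

We consider **polyhedral problems**. Finitely many hyperplanes through the origin cut $\mathbb R^K$ into *faces*, one for each sign pattern of the corresponding linear forms. Each open face is labelled with an answer, and at least two answers occur. The *region* $\Theta_i$ is the closure of the union of the open faces labelled $i$. A point in two regions is a *tie*, and $Z$ is the set of ties. An instance is a point $\mu\notin Z$. It has a unique answer $i^\star(\mu)$, and $Alt_\mu$ is the union of the other regions.

This class contains Top-$k$, ranking and combinatorial pure exploration. We will follow four examples, with thresholds placed at $0$.

- In **best arm identification** (BAI), the answer is the arm with the largest mean.
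- In the **thresholding bandit problem** (TBP), it is the set of arms with positive mean.
- In **first positive arm**, it is the smallest index with positive mean, or "none".
- In **detection** (Kaufmann et al., 2018), it says whether some mean is positive.

Let $\Sigma_K$ be the simplex, $u$ its centre and $(\mathbf e_a)$ the canonical basis. For $n\in\mathbb R_+^K$, write $|n|=\sum_an_a$ and $\|x\|_n^2=\sum_an_ax_a^2$. Vector inequalities are coordinatewise. For a nonempty set $A$, let $d_A$ be the Euclidean distance to $A$, and let
$$D_A(\mu,n)=\inf_{\lambda\in A}\tfrac12\|\mu-\lambda\|_n^2 .$$
We have $Z\subseteq Alt_\mu$, and every segment from $\mu$ to $Alt_\mu$ meets $Z$. Hence $D_{Alt_\mu}(\mu,\cdot)=D_Z(\mu,\cdot)$, and the usual complexity is given by
$$T^\star(\mu)^{-1}=\max_{w\in\Sigma_K}D_Z(\mu,w).$$
We denote a maximizer by $w^\star(\mu)$.

An algorithm takes $\tau$ samples and returns an answer. It is **$\delta$-correct** if, on every instance, it returns a wrong answer with probability at most $\delta$. On Gaussian instances this forces $\mathbb E_\mu[\tau]\ge T^\star(\mu)\ln\frac1{2.4\delta}$ (Garivier and Kaufmann, 2016). We write $N(t)$ and $\hat\mu_t$ for the counts and empirical means after $t$ pulls.

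At the start of an **interruptible batch**, the agent chooses proportions $w\in\Sigma_K$, possibly at random, and a sequence of arms that follows them. This means that, for all $s$, arm $a$ appears $sw_a\pm2K$ times among the first $s$ pulls. The agent sees the samples as they arrive and may end the batch after any pull. An ordinary batch is a special case. We denote the number of batches by $R$.

We look for guarantees of the form
$$\mathbb E_\mu[\tau]\le(1+\varepsilon)\,T^\star(\mu)\Big(\ln\frac1\delta+\gamma\ln\ln T^\star(\mu)\Big)+C\,T^\star(\mu),\tag{1}$$
$$\mathbb E_\mu[R]\le \bar R\,(\ln T^\star(\mu))^\alpha,\tag{2}$$
valid on **all** instances with $T^\star(\mu)\ge e$, where $\alpha\in[0,1)$.

We call $(\gamma,\alpha)$ *attainable* if for each $\varepsilon>0$ there are $C,\bar R$ such that, for each $\delta\in(0,1)$, some $\delta$-correct algorithm satisfies (1) and (2). Even fully sequential algorithms need $\gamma\ge1$. We let $R^\star$ be the infimum of the constants $\bar R$ that work for every $\varepsilon$ when $(\gamma,\alpha)=(1,0)$. This is the number of batches needed to lose nothing on either logarithm.

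### 1.2 Related Work

The closest work is that of Tuynman and Degenne (2025), whose lower bound extends an argument of Tao et al. (2019). Their algorithm uses about $\log_2T^\star$ batches and $O(T^\star\ln(1/\delta)+KT^\star\ln(KT^\star))$ samples. They attribute the factor $K$ to uniform exploration and conjecture that more adaptivity reduces it. Our results say how much adaptivity this takes on the term $T^\star\ln\ln T^\star$. For BAI, Jin et al. (2023) obtain asymptotic optimality with three batches, for a fixed instance and $\delta\to0$. Jin et al. (2025) give instance-sensitive batch counts. In all these works, batch lengths are fixed in advance.

Counting policy changes under continuous observation is classical in regret minimization (Abbasi-Yadkori et al., 2011), and Ruan et al. (2021) compare that model with batching. In pure exploration, Jedra and Proutiere (2020) update their allocation lazily, and Prabhu et al. (2022) charge for switches between arms. Both consider a fixed instance with $\delta\to0$, a regime in which the trade-off studied here does not appear.

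The need for an iterated logarithm goes back to Farrell (1964), and was brought to bandits by Jamieson et al. (2014). For BAI, Chen and Li (2015) showed that only the smallest gap has to pay it. Aronow et al. (2026) and Yao et al. (2026) recently obtained almost instance-wise optimal bounds, up to absolute constants. Their bounds are finer than (1) on many instances, but they neither identify the constants nor constrain adaptivity. Chen et al. (2017) treat general problems, up to constant factors, by exploring at low confidence and then verifying. We also use that idea.

### 1.3 Contributions

In Section 2 we define a quantity $\gamma^\star(\alpha)$ from the geometry of the ties, and show that no smaller coefficient is attainable. In Section 3 we attain it. We are not aware of an earlier bound of the form (1) with $\gamma=1$ for general problems, even for fully sequential algorithms.

We then prove that $\gamma^\star(0)=1$ whenever the regions are convex, and obtain the following counts.

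| Problem | Interruptible batches |
|---|---|
| TBP | $R^\star=\log_2\log_2K+O(1)$ |
| BAI | $R^\star=\Theta(\sqrt K)$ |
| First positive arm | $K\le R^\star\le K+1$ |
| Any problem with convex regions | $R^\star\le K+1$ |
| Detection | $R^\star=\infty$; exponent $\alpha=\frac{K-\gamma}{K-1}$ for $1<\gamma\le K$ |

For convex problems, the growth with $T^\star$ is thus entirely the price of fixing batch lengths. For detection, fixing the proportions is enough to cause it.

## 2 Lower Bounds on the Number of Batches

At a tie, a correct algorithm usually never stops. Noise then keeps suggesting new answers, and an algorithm with few batches has to ignore most of these suggestions. It therefore reacts late when one of them is real. We now quantify that delay.

The set $Z$ is a closed union of faces, which we call *tie faces*. Let $F$ be one, and let $V_F$ be its linear span. For $\lambda\in F$, let $r(\lambda)\in(0,\infty]$ be the distance from $\lambda$ to the nearest hyperplane that does not contain it.

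The *local problem* at $F$ keeps only the hyperplanes containing $F$, and is labelled so as to agree with the original problem on the open ball of radius $r(\lambda)$ around $\lambda$. We denote its tie set by $Z_F\supseteq V_F$ and its complexity by $T_F$. It is invariant under translations by $V_F$. In BAI, it is BAI among the arms tied for first place.

For a subspace $V$, a vector $\theta$ and $w\in\Sigma_K$, define
$$c_{V,\alpha}(\theta,w)=\min\Big\{|n|\ :\ n\ge\frac{(1-\alpha)\,w}{D_V(\theta,w)},\quad D_V(\theta,n)\ge1\Big\},$$
with value $+\infty$ if $D_V(\theta,w)=0$. This is the cost of one unit of evidence against $V$, when the first $1-\alpha$ units must be collected with proportions $w$.

A probability law $\pi$ on $\Sigma_K$ is **$\gamma$-good for $F$** if
$$\int c_{V_F,\alpha}(\theta,w)\,\pi(dw)\le\gamma\,T_F(\theta)\quad\text{for all }\theta\notin Z_F .$$
The critical coefficient is
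$$\gamma^\star(\alpha)=\max_{F\text{ tie face}}\ \inf_\pi\ \sup_{\theta\notin Z_F}\ \frac{\int c_{V_F,\alpha}(\theta,w)\,\pi(dw)}{T_F(\theta)} .$$
For $\alpha=0$ the cost is $1/D_V(\theta,w)$, which is convex in $w$, so $\pi$ can be a point mass. The term of $F$ is then the worst-case complexity $\overline T^\star$ of Tuynman and Degenne for the set $\{T_F\le1\}$, with $V_F$ as the alternative.

**Lemma 2.1.** *Let $\delta<1/2$, and let a $\delta$-correct algorithm satisfy (2). Suppose that, over Gaussian instances,*
$$\bar\gamma:=\limsup_{T^\star(\mu)\to\infty}\frac{\mathbb E_\mu[\tau]}{T^\star(\mu)\ln\ln T^\star(\mu)}<\infty .$$
*Let $\lambda_0$ belong to a tie face $F$, and let $V$ be a subspace of $V_F$. There is a measure $\pi$ on $\Sigma_K$, with mass in $[1-2\delta,1]$, such that $\int c_{V,\alpha}(\theta,w)\,\pi(dw)\le\bar\gamma\,T_F(\theta)$ for all $\theta\notin Z_F$.*

*If $\alpha=0$ and $V=\{0\}$, then $\mathbb E_{\lambda_0}[R]\le\bar R$, and $\pi$ can be taken to be the law under $\lambda_0$ of the proportions of the last batch, restricted to $\{\tau=\infty\}$.*

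Taking $V=V_F$ and normalizing $\pi$ gives the general lower bound.

**Theorem 2.2.** *Every $\delta$-correct algorithm that satisfies (2) has $\bar\gamma\ge(1-2\delta)\gamma^\star(\alpha)$.*

**Proposition 2.3.** *For every polyhedral problem,*
$$\max\{1,(1-\alpha)\gamma^\star(0)\}\le\gamma^\star(\alpha)\le\alpha+(1-\alpha)\gamma^\star(0)\le K-(K-1)\alpha .$$
*For detection, $\gamma^\star(\alpha)=K-(K-1)\alpha$.*

Any coefficient $\gamma<\gamma^\star(0)$ thus requires the positive exponent $\alpha\ge1-\gamma/\gamma^\star(0)$. In particular, $\ln\ln T^\star$ batches never give a better coefficient than a bounded number. Detection is the worst problem with $K$ arms: with a bounded number of batches, it must lose the factor $K$ of uniform sampling.

The obstruction is already present on a finite range of complexities.

**Proposition 2.4.** *In the detection problem, let $\delta\le1/14$ and $g\ge1$. Suppose that a $\delta$-correct algorithm has $\mathbb E_\mu[\tau]\le gKT^\star(\mu)$ whenever $T_{\min}\le T^\star(\mu)\le T_{\max}$. Then every Gaussian instance with $T^\star(\mu)\le T_{\max}$ satisfies*
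$$\mathbb E_\mu[R]\ge\frac{e^{-256g}}{700}\Big\lfloor\log_{256g}\frac{32}{K\|\mu\|_\infty^2T_{\min}}\Big\rfloor .$$

For bounded $g$ and $\mu=x\mathbf e_1$ with $x>0$, this is of order $\ln(T^\star(\mu)/(KT_{\min}))$. The proofs are in Appendix A.

## 3 A General Algorithm

Fix $\eta\in(0,1/K]$, and write $q=1+\eta$ and $\tilde w=(1-\eta)w+\eta u$. All proportions we use have coordinates at least $\eta/K$.

If $W(s)$ denotes the proportions in force at time $s$, we pull at time $t$ an arm maximizing $\sum_{s\le t}W_a(s)-N_a(t-1)$. This is the tracking rule of Garivier and Kaufmann (2016). The differences $N_a(t)-\sum_{s\le t}W_a(s)$ stay below $1$ and sum to zero, so they are at most $K$ in absolute value. Therefore
$$N_a(t)\ge\frac{\eta t}{2K}\quad\text{for all }a\text{ and all }t\ge t_0:=\lceil2K^2/\eta\rceil.\tag{3}$$

### 3.1 Stopping Rule

The usual likelihood ratio rule charges an iterated logarithm to every alternative. The lower bound charges it only to $V_F$. To match it, we let the threshold depend on the alternative.

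Call $[2^{k-1},2^k)$ *epoch* $k$, and let $k(t)$ be the epoch of $t$. With $\varphi(y)=\min\{y,1/y\}$ and $\varphi(0)=0$, set
$$p_k(\lambda)=k^{-q}+\sum_{F\text{ tie face}}\varphi\big(2^kd_F(\lambda)^2\big).$$
Then $\sum_{k\ge1}p_k(\lambda)\le\bar p:=1+1/\eta+4\,\#\{\text{tie faces}\}$. Define
$$\beta(t,\delta,\lambda)=q\Big(C_0+\ln\frac{\bar p}{\delta\,p_{k(t)}(\lambda)}\Big),\qquad C_0=\frac K2\ln\Big(1+\frac{4K}{\eta^2}\Big).$$
We stop and return $i^\star(\hat\mu_t)$ at the first $t\ge t_0$ such that $\hat\mu_t\notin Z$ and
$$\tfrac12\|\hat\mu_t-\lambda\|_{N(t)}^2>\beta(t,\delta,\lambda)\quad\text{for all }\lambda\in Alt_{\hat\mu_t}.\tag{4}$$

**Lemma 3.1.** *With any sampling rule satisfying (3), this stopping rule is $\delta$-correct. If $T^\star(\mu)\ge e$, then*
$$\mathbb E_\mu[\tau^2]^{1/2}\le C_1T^\star(\mu)\big(1+\ln(1/\delta)+\ln\ln T^\star(\mu)\big),$$
*where $C_1$ depends only on $\eta$ and on the problem.*

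The proof is in Appendix B.

### 3.2 Locating the Ties

When the estimate is close to $Z$, we need a tie face whose local problem describes its neighbourhood. Let $\Gamma=2(1+\sqrt{K/\eta})$.

**Lemma 3.2.** *There is $\Gamma'\ge1$ with the following property. If $s>0$ and $d_Z(\nu)\le s$, then there are $\lambda\in Z$ and $\varrho\in[s,\Gamma's]$ with $\|\nu-\lambda\|\le\varrho$ and $r(\lambda)>\Gamma\varrho$.*

*Proof.* For a polyhedral cone $P$ and a linear hyperplane $H$, Hoffman's bound (1952) gives $h$ such that $d_{P\cap H}\le h\,d_H$ on $P$. Take one $h$ valid for all closed faces and hyperplanes of the problem.

Start with $\varrho=s$ and a nearest tie $\lambda$. If $r(\lambda)\le\Gamma\varrho$, choose a hyperplane $H\not\ni\lambda$ within distance $\Gamma\varrho$, and let $F$ be the face of $\lambda$. Replace $\lambda$ by its projection on $\overline F\cap H\subseteq Z$, and $\varrho$ by $(1+h\Gamma)\varrho$. The dimension of the face decreases at each step, so $\Gamma'=(1+h\Gamma)^K$ suffices. ∎

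### 3.3 The Algorithm

The algorithm proceeds in stages, each of which tries to reject one tie face. It has two more parameters, a small $\kappa$ and a large $B$, and uses the threshold
$$b_t=q^3\big(B+\ln\log_2(2t)\big).$$
To *start a stage* with face $F$, it draws $W$ from a law that is $\gamma$-good for $F$, and samples with proportions $\tilde W$. That law may depend on the past.

**Algorithm 1: Watch, Probe, Track**

Start a stage with the smallest face, which is the intersection of all the hyperplanes. After each pull $t\ge t_0$, check the stopping rule. If it fails and a stage with face $F$ is running, compute $G_t=D_F(\hat\mu_t,N(t))$.

1. If $G_t\ge b_t$, end the stage, interrupting any probe, and set $s=\kappa\sqrt{b_t/t}$.
   - If $d_Z(\hat\mu_t)\le s$, let $F'$ be the face of the tie given by Lemma 3.2 for $(\hat\mu_t,s)$. If $F'\ne F$ and $F\subseteq\overline{F'}$, start a stage with $F'$.
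   - In all other cases, open the *final batch*, with proportions $\tilde w^\star(\hat\mu_t)$.
2. If $(1-\alpha)b_t\le G_t<b_t$ and no probe is running, start a *probe*.
   - Let $n$ minimize $|n|$ subject to $n\ge N(t)$ and $D_F(\hat\mu_t,n)\ge b_t$.
   - Set $m=n-N(t)+\eta|n|\mathbf 1$.
   - Use proportions $m/|m|$ for $\lceil|m|\rceil$ pulls, then return to $\tilde W$.

A new batch begins only when the proportions change.

### 3.4 Batch and Sample Complexities

**Theorem 3.3.** *Let $\alpha\in[0,1)$ and $\gamma\ge1$, and suppose that every tie face has a $\gamma$-good law. For each $\varepsilon>0$, there are $\eta,\kappa,B,C,\bar R$, independent of $\delta$ and of the instance, such that Algorithm 1 is $\delta$-correct and satisfies (1) and (2). If $\alpha=0$, then $R\le K+1$ on every run.*

The factor $1+\varepsilon$ absorbs the infimum in the definition of $\gamma^\star$. Letting $\varepsilon,\delta\to0$ in Theorem 2.2, we obtain the exact trade-off.

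**Corollary 3.4.** *The pair $(\gamma,\alpha)$ is attainable if and only if $\gamma\ge\gamma^\star(\alpha)$.*

Since $\gamma^\star(\alpha)\to1$ as $\alpha\to1$, every polyhedral problem admits (1) with $\gamma=1$ when batches are not limited.

**Sketch of proof.** With high probability, all stages but the last take negligible time. In the last one, the algorithm collects a fraction $1-\alpha$ of the evidence with $\tilde W$. By then it knows $\mu$ with small relative error, and one probe completes the evidence optimally. The stage costs about $c_{V_F,\alpha}(\mu,W)\ln\ln T^\star$ samples, and the final batch adds about $T^\star\ln(1/\delta)$. Noise triggers a probe in epoch $k$ with probability $O(k^{\alpha-1})$, which sums to $O((\ln T^\star)^\alpha)$. Appendix C has the full proof.

### 3.5 Convex Problems, Best Arm Identification and Thresholding Bandits

**Theorem 3.5.** *Suppose that all regions are convex. For every tie face $F$, there is $w_F\in\Sigma_K$ such that*
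$$D_{V_F}(\theta,w_F)\ge1/T_F(\theta)\quad\text{for all }\theta\notin Z_F .$$
*Consequently $\gamma^\star(0)=1$ and $R^\star\le K+1$.*

A single design therefore detects any departure from the tie at least as fast as an oracle that knows the departure could certify the answer. Often that design can be kept for several stages.

**Theorem 3.6.**

1. *For TBP, $\log_2\log_2K-4\le R^\star\le\log_2\log_2K+3$.*
2. *For BAI, $\sqrt K/200\le R^\star\le5\sqrt K$.*
3. *For first positive arm, $K\le R^\star\le K+1$.*

Both theorems are proved in Appendix D.

## 4 Perspectives

We separated the cost of fixing the length of a batch from the cost of fixing its proportions, and determined the second for polyhedral problems. Three limitations remain.

The constant $C$ in (1) depends on the problem, and we did not optimize it. The counts of Theorem 3.6 could increase if $C$ were required to be small in $K$. Theorem 2.2 assumes constant proportions within a batch, and time-varying schedules fixed in advance might give a different curve, although Proposition 2.4 holds for them too. Finally, our use of finitely many faces does not cover curved boundaries.

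## A Proofs of the lower bounds

### A.1 Preliminary lemmas

**Lemma A.1.**

(a) *$D_A(\mu,\cdot)$ is nondecreasing, homogeneous, superadditive, concave and continuous on $\mathbb R_+^K$. The map $\sqrt{2D_A(\cdot,n)}$ is $1$-Lipschitz for $\|\cdot\|_n$.*

(b) *$2/d_Z(\mu)^2\le T^\star(\mu)\le2K/d_Z(\mu)^2$.*

(c) *Let $\lambda$ belong to a tie face $F$, let $\eta\in(0,1)$, and suppose that $(1+\sqrt{K/\eta})\|\mu-\lambda\|<r(\lambda)$. Then $d_F(\mu)=d_{V_F}(\mu)$ and $(1-\eta)T_F(\mu)\le T^\star(\mu)\le T_F(\mu)/(1-\eta)$.*

*Proof.* (a) The function is an infimum of nondecreasing linear functions. It is also lower semicontinuous, because $n'\to n$ implies $n'\ge(1-o(1))n$. The last claim is the triangle inequality.

(b) Use $\|\cdot\|_w\le\|\cdot\|$ for one inequality and $w=u$ for the other.

(c) The projection of $\mu$ on $V_F$ is at distance less than $r(\lambda)$ from $\lambda$, hence lies in $F$. Let $\tilde w=(1-\eta)w+\eta u$. The points of $Z$ and of $Z_F$ nearest to $\mu$ for $\|\cdot\|_{\tilde w}$ are within $\sqrt{K/\eta}\,\|\mu-\lambda\|$ of $\mu$. They therefore lie in the ball where the two problems agree, and $D_Z(\mu,\tilde w)=D_{Z_F}(\mu,\tilde w)$. Conclude using $\tilde w\ge(1-\eta)w$. ∎

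By (c), for $\theta\notin Z_F$ and uniformly for $\lambda$ in compact subsets of $F$,
$$x^2T^\star(\lambda+x\theta)\to T_F(\theta)\quad\text{as }x\downarrow0.\tag{5}$$

The history $\mathcal F_t$ includes the internal randomness of the algorithm. Let $R(t)$ be the number of batches that contain one of the first $t$ pulls.

**Lemma A.2.** *The following hold for Gaussian arms.*

(a) *On $\mathcal F_t$, the total variation between $\mathbb P_\mu$ and $\mathbb P_\lambda$ is at most $\frac12\sqrt t\,\|\mu-\lambda\|$.*

(b) *If $\lambda\in Z$, a $\delta$-correct algorithm has $\mathbb P_\lambda(\tau<\infty)\le2\delta$.*

(c) *Let $\zeta$ be a stopping time, $E\in\mathcal F_\zeta$ and $y,z>0$. Suppose that on $E$, $\zeta$ is bounded and $\frac12\|\mu-\lambda\|_{N(\zeta)}^2\le y$. Then $\mathbb P_\mu(E)\le e^{y+z}\,\mathbb P_\lambda(E)+e^{-z^2/(4y)}$.*

*Proof.* Part (a) is Pinsker's inequality. For (b), $\lambda$ is a limit of instances with answer $i$, for two values of $i$. By (a), for each of them the probability under $\lambda$ of returning another answer is at most $\delta$.

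For (c), write the log-likelihood ratio as $I_t+M_t$, with $I_t=\frac12\|\mu-\lambda\|^2_{N(t)}$. The process $\exp(xM_t-x^2I_t)$ is a martingale under $\mathbb P_\mu$. Taking $x=z/(2y)$ gives $\mathbb P_\mu(E,\,M_\zeta>z)\le e^{-z^2/(4y)}$. On the rest of $E$, the likelihood ratio is at most $e^{y+z}$. ∎

### A.2 Proof of Lemma 2.1

We compare many scales with a common tie, as in Farrell (1964) and Chen and Li (2015). We apply this comparison both to the stopping time and to the ends of batches.

**The measure $\pi$.** Fix $r_0>0$ with $2r_0<r(\lambda_0)$. Let $Q$ and $Q'$ be uniform on the balls of $\lambda_0+V$ with centre $\lambda_0$ and radii $r_0$ and $2r_0$. They are point masses if $V=\{0\}$. Let $\mathbb P'=\int\mathbb P_\lambda\,Q'(d\lambda)$.

Compare $\lambda$ with $\lambda+t^{-2}\theta$ for some $\theta\notin Z_F$. Lemma A.2(a), the bound $R(t)\le t$, (2) and (5) give
$$\mathbb E'[R(t)]=O((\ln t)^\alpha).\tag{6}$$

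Let $h$ be a large integer and $\ell=\ln h$. For $h<k\le2h$, set $s_k=\lfloor4^k/h\rfloor$. On $\{\tau>s_k\}$, let $W_k$ and $\zeta_k$ be the proportions and the end time of the batch containing pull $s_k+1$. Set $\zeta_k=\infty$ otherwise. Let $\pi$ be a weak limit point of
$$\pi_h=\frac1h\sum_k\int\mathbb P_\lambda(\tau>s_k,\ W_k\in\cdot)\,Q(d\lambda).$$
Its mass is at least $1-2\delta$, by Lemma A.2(b).

**Early reactions are rare.** Fix $\theta\notin Z_F$, $M\ge1$ and $0<\eta<(1-\alpha)/4$. By continuity and compactness, there is a finite set $\mathcal V\subset V$ with
$$\min_{v\in\mathcal V}\tfrac12\|\theta-v\|_n^2\le D_V(\theta,n)+\eta\quad\text{whenever }|n|\le M .$$
Let $J_k=(s_k,M4^k\ell]$ and $\mathbb P_k=\int\mathbb P_{\lambda+2^{-k}\theta}\,Q(d\lambda)$. For $v\in\mathcal V$, define
$$E_{k,v}=\Big\{\zeta_k\in J_k,\ \tfrac12\|\theta-v\|^2_{N(\zeta_k)}\le(1-\alpha-\eta)4^k\ell\Big\},$$
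$$E'_{k,v}=\Big\{\tau\in J_k,\ \tfrac12\|\theta-v\|^2_{N(\tau)}\le(1-\eta)4^k\ell\Big\}.$$
Apply Lemma A.2(c) to $\lambda+2^{-k}\theta$ and $\lambda+2^{-k}v$, with $z=\eta\ell/2$. For large $h$, the translate of $Q$ by $2^{-k}v$ is at most $2^KQ'$. Hence
$$\mathbb P_k(E_{k,v})\le2^Kh^{1-\alpha-\eta/2}\,\mathbb P'(\zeta_k\in J_k)+h^{-\eta^2/16},$$
$$\mathbb P_k(E'_{k,v})\le2^Kh^{1-\eta/2}\,\mathbb P'(\tau\in J_k)+h^{-\eta^2/16}.$$
Each time belongs to $O(\ell)$ of the intervals $J_k$. Thus $\sum_k\mathbb P'(\tau\in J_k)=O(\ell)$ and, by (6), $\sum_k\mathbb P'(\zeta_k\in J_k)=O(\ell h^\alpha)$. The averages over $k$ of $\mathbb P_k(E_{k,v})$ and $\mathbb P_k(E'_{k,v})$ therefore tend to $0$.

**Late reactions are costly.** Suppose that $\tau\in J_k$ and that none of these events occurs. Let $m=N(\zeta_k)/(4^k\ell)$ and $n=N(\tau)/(4^k\ell)$. Then
$$n\ge m,\qquad D_V(\theta,m)\ge1-\alpha-2\eta,\qquad D_V(\theta,n)\ge1-2\eta .$$
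Moreover, each coordinate of $m$ is within $\xi=(s_k+2K)/(4^k\ell)=o(1)$ of that of $|m|W_k$. By uniform continuity, $|m|D_V(\theta,W_k)\ge1-\alpha-3\eta$ for large $h$.

Let $\rho=1-3\eta/(1-\alpha)$. The vector $(n+\xi\mathbf 1)/\rho$ is then feasible in the definition of $c_{V,\alpha}(\theta,W_k)$, so
$$\frac{\tau}{4^k\ell}\ge\rho\min\{M,c_{V,\alpha}(\theta,W_k)\}-K\xi .$$
This also holds if $\tau>M4^k\ell$.

By (5), $\mathbb E_k[\tau]/(4^k\ell)\le\bar\gamma T_F(\theta)+o(1)$. By Lemma A.2(a), the shift $2^{-k}\theta$ changes probabilities in $\mathcal F_{s_k}$ by $O(h^{-1/2})$. Averaging over $k$ gives
$$\rho\int\min\{M,c_{V,\alpha}(\theta,w)\}\,\pi_h(dw)\le\bar\gamma T_F(\theta)+o(1).$$
The integrand is lower semicontinuous, because limits of feasible vectors are feasible. We can thus replace $\pi_h$ by $\pi$, and then let $\eta\to0$ and $M\to\infty$.

If $\alpha=0$ and $V=\{0\}$, approximating $\lambda_0$ by instances gives $\mathbb E_{\lambda_0}[R(t)]\le\bar R$ for all $t$. So $R$ is almost surely finite, and $\pi_h$ converges to the stated law. ∎

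The events $E'_{k,v}$ were controlled without (2). Using only them, at a tie face of dimension $K-1$ and with $V=V_F$, shows that $\bar\gamma\ge1-2\delta$ for every $\delta$-correct algorithm.

### A.3 Proof of Proposition 2.3

Some two adjacent open faces have different answers, so there is a tie face of dimension $K-1$. For that face $Z_F=V_F$, whence $c_{V_F,\alpha}\ge T_F$ and $\gamma^\star(\alpha)\ge1$.

For any tie face, superadditivity and $D_{V_F}\ge D_{Z_F}$ give
$$\frac{1-\alpha}{D_{V_F}(\theta,w)}\le c_{V_F,\alpha}(\theta,w)\le\frac{1-\alpha}{D_{V_F}(\theta,w)}+\alpha T_F(\theta).$$
Since $u\ge w/K$ for all $w\in\Sigma_K$, we also have $1/D_{V_F}(\theta,u)\le KT_F(\theta)$. This proves the general inequalities.

For detection, take $F=\{0\}$. Then $T_F(\mathbf e_a)=2$ and
$$c_{\{0\},\alpha}(\mathbf e_a,w)=2+2(1-\alpha)(1/w_a-1).$$
Average over $a$ and use $\frac1K\sum_a1/w_a\ge K$. ∎

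### A.4 Proof of Proposition 2.4

Let $T=T_{\min}(256g)^j$, $s=KT/32$ and $t=8gKT$, where the integer $j\ge0$ satisfies $t\|\mu\|_\infty^2\le1$. Since $0\in Z$, we have $T\le\|\mu\|_\infty^{-2}\le T^\star(\mu)\le T_{\max}$. Let $\mathbb P_a$ correspond to the instance $\sqrt{2/T}\,\mathbf e_a$, which has complexity $T$, and $\mathbb P_0$ to the tie $0$.

On $\{\tau>s\}$, consider the batch containing pull $\lfloor s\rfloor+1$. Let $E$ be the event that it ends by time $t$. Let $E_a\in\mathcal F_{\lfloor s\rfloor}$ be the event that continuing it until time $t$ would give arm $a$ at most $8t/K$ pulls in total. On average over $a$:

- $\mathbb P_0(E_a)\ge\frac78(1-2\delta)\ge\frac34$;
- the total variation between $\mathbb P_0$ and $\mathbb P_a$ on $\mathcal F_{\lfloor s\rfloor}$ is at most $\sqrt{s/(2KT)}=\frac18$, by Pinsker's and Jensen's inequalities;
- $\mathbb P_a(\tau>t)\le\frac18$, by Markov's inequality.

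Hence $\mathbb P_a(E\cap E_a)\ge1/2$ for some $a$. Lemma A.2(c), with $y=64g$ and $z=y+\ln4$, gives $\mathbb P_0(E)\ge e^{-128g}/16$. By Cauchy–Schwarz, $\mathbb P_0(E)^2\le e^{t\|\mu\|_\infty^2}\mathbb P_\mu(E)$, so $\mathbb P_\mu(E)\ge e^{-256g}/700$. The intervals $(s,t]$ are disjoint for different $j$, and summing over $j$ concludes. ∎

## B Concentration and the stopping rule

In this appendix and the next, fix an instance and write
$$T=T^\star(\mu),\qquad L=\ln\frac1\delta,\qquad \ell=\ln\ln T,\qquad X_t=\tfrac12\|\hat\mu_t-\mu\|^2_{N(t)} .$$
We let the sampling rule run forever, also after $\tau$.

**Lemma B.1.** *Under (3), $\mathbb P\big(\exists t\ge t_0\text{ in epoch }k:\ X_t>qz\big)\le e^{C_0-z}$.*

*Proof.* We use the method of mixtures (see Kaufmann and Koolen, 2021). Let $S_a$ be the sum of the centred samples of arm $a$, and let $v=\eta^22^k/(4K)$. Integrating the supermartingale $\exp\sum_a(x_aS_a-x_a^2N_a/2)$ over $x\sim\mathcal N(0,I/v)$ gives the supermartingale
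$$M_t=\prod_a(1+N_a/v)^{-1/2}\exp\frac{S_a^2}{2(N_a+v)},\qquad M_0=1 .$$
For $t\ge t_0$ in epoch $k$, we have $v\le\eta N_a$ and $N_a/v\le4K/\eta^2$. So $\ln M_t\ge X_t/q-C_0$, and Ville's inequality concludes. ∎

**Proof of Lemma 3.1.** A wrong answer at time $t$ implies $X_t>\beta(t,\delta,\mu)$. By Lemma B.1, this has probability at most $\sum_k\delta p_k(\mu)/\bar p\le\delta$.

If the inequality in (4) holds for all $\lambda\in Alt_\mu$, then $\hat\mu_t\notin Alt_\mu$. In that case $Alt_{\hat\mu_t}=Alt_\mu$ and $\tau\le t$.

Let $Y=\sup_{t\ge t_0}(X_t-4\ln k(t))_+$. Lemma B.1 gives $\mathbb P(Y>y)\le2e^{C_0-y/2}$. By (3), $D_Z(\mu,N(t))\ge\eta t/(2KT)$, while for all $\lambda$,
$$\beta(t,\delta,\lambda)\le qL+q^2\ln k(t)+q(C_0+\ln\bar p).\tag{7}$$
By the triangle inequality, $\tau\le t$ as soon as $t\ge C'T(1+L+Y+\ln k(t))$, for a constant $C'$. For $x\ge1$ and $T\ge e$,
$$\ln\log_2(2xT)\le\ell+1+\ln(1+\ln x).\tag{8}$$
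Hence $\tau\le C''T(1+L+\ell+Y)$, which gives the second moment bound. ∎

## C Proof of Theorem 3.3

A probe has proportions at least $\eta/(1+K\eta)\ge\eta/K$. So (3) holds, and Lemma 3.1 gives correctness. The vector $N(t)/(1-\alpha)$ is feasible for a probe started at time $t$. The planned end of that probe is therefore
$$\lceil(1+K\eta)|n|\rceil\in\big[qt,\ 3t/(1-\alpha)\big].\tag{9}$$
Choose $\omega>0$ and $\kappa$ such that
$$\omega\le\frac{(1-\alpha)^2\eta^2}{512K^2},\qquad\omega^{1/4}<\sqrt{1-\alpha}\,(1-q^{-1/2}),\qquad\kappa=\frac\omega{2\Gamma'} .$$
In Sections C.1 and C.2, asymptotic notation refers to $B\to\infty$ with these parameters fixed. It is uniform in $\delta$, in the instance and in the outcome.

### C.1 Time scales and the good event

For a tie face $F$, write $d_F=d_F(\mu)\ge d_Z(\mu)$. Let $t_F$ be the smallest real $t\ge t_0$ with $td_F^2\ge b_t$. Either $t_F=t_0$, or $t_F=b_{t_F}/d_F^2\le b_{t_F}T$. By (8), in both cases and for large $B$,
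$$b_{t_F}\le\bar b:=q^4(B+\ell).\tag{10}$$

Let $g_t=D_F(\mu,N(t))$. For $t\ge t_0$,
$$\frac{\eta}{4K}td_F^2\le g_t\le\frac12td_F^2,\qquad\big|\sqrt{G_t}-\sqrt{g_t}\big|\le\sqrt{X_t}.$$
The function $b_t/\sqrt t$ is decreasing for $B\ge4$. The choice of $\omega$ then gives
$$g_t\le\sqrt\omega\,b_t\ \text{ if }t_0\le t\le\omega t_F,\qquad g_t\ge4b_t\ \text{ if }t\ge t_F/(2\omega).\tag{11}$$

Let $\mathcal E$ be the event that, for all $t\ge t_0$ and all tie faces $F$,
$$X_t\le b_t/q\qquad\text{and}\qquad X_t\le\sqrt B+|\ln(t/t_F)| .$$
Summing Lemma B.1 over epochs gives $\mathbb P(\mathcal E^c)=o(1)$. On $\mathcal E$, for $t\ge t_0$ in the window $[\omega t_F,t_F/\omega]$,
$$b_t=(1+o(1))b_{t_F},\qquad X_t=o(b_t),\qquad\|\hat\mu_t-\mu\|=o\big(\sqrt{b_t/t}\big).\tag{12}$$

### C.2 Sample complexity

The first three steps take place on $\mathcal E$, with $B$ large.

**Step 1: the sequence of stages.** We show by induction that every stage, with face $F$, has two properties:

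- (I1) some $\lambda\in F$ satisfies $\frac\Gamma2\|\mu-\lambda\|<r(\lambda)$, so that Lemma A.1(c) applies;
- (I2) the stage starts no later than $\omega t_F$.

Both hold for the first stage, where $r=\infty$. Suppose that they hold for $F$. By (11) and $X_t\le b_t/q$, the stage ends at a time $t_2\in(\omega t_F,t_F/\omega]$. At that time, (12) and $G_{t_2}\ge b_{t_2}$ give
$$\|\hat\mu_{t_2}-\mu\|\le s/2,\qquad d_F\ge\sqrt{b_{t_2}/t_2}.$$

Suppose that $d_Z(\hat\mu_{t_2})\le s$. Let $\lambda'\in F'$ and $\varrho$ be given by Lemma 3.2. Then
$$\|\mu-\lambda'\|\le2\varrho\le\omega\sqrt{b_{t_2}/t_2}\le\omega d_F .\tag{13}$$
So $F'\ne F$. Also $\|\lambda'-\lambda\|\le2\|\mu-\lambda\|<r(\lambda)$. Thus $\lambda'$ and $\lambda$ are on the same side of every hyperplane that does not contain $\lambda$, which means that $F\subseteq\overline{F'}$. A stage with $F'$ therefore starts.

It satisfies (I1), because $r(\lambda')>\Gamma\varrho$. By (13), $t_2d_{F'}^2\le\omega^2b_{t_2}$. This gives first $t_2<t_{F'}$, and then $t_2\le\omega^2t_{F'}$, which proves (I2).

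Call a face *coarse* if $d_Z(\mu)\le\omega d_F$. By (13), every stage except possibly the last has a coarse face.

From now on, $F$ is the face of the last stage, $t_2$ is its end and $b=b_{t_F}$. We must have $d_Z(\hat\mu_{t_2})>s$, so $d_Z(\mu)\ge s/2$. Lemma A.1(b) gives $bT=O(t_F)$. In particular $t_F\to\infty$, and
$$t_F=b/d_F^2\asymp bT,\qquad\|\hat\mu_t-\mu\|=o(d_F)=o(T^{-1/2})\ \text{ on the window}.\tag{14}$$

**Step 2: the length of the last stage.** Let $c=c_{V_F,\alpha}(\mu,\tilde W)$, with minimizer $n^\circ$. By (I1),
$$c\le1/D_{V_F}(\mu,\tilde W)\le2K/(\eta d_F^2).\tag{15}$$
Let $t_1\le t_2$ be the first time after $\omega t_F$ at which $G_t\ge(1-\alpha)b_t$. Since $t_1d_F^2/2\ge(1-\alpha-o(1))b$, we have $t_1-1\ge(1-\alpha)t_F$.

By (I2) and (9), the proportions $\tilde W$ are in force from time $3\omega t_F/(1-\alpha)$ until $t_1$. That starting time is at most $\eta^2(t_1-1)/(2K)$. Since $\tilde W_a\ge\eta/K$,
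$$(1-\eta)\,t\tilde W\le N(t)\le q\,t\tilde W\quad\text{for }t\in\{t_1-1,t_1\}.$$
By minimality of $t_1$,
$$(1-\eta)(t_1-1)D_{V_F}(\mu,\tilde W)\le g_{t_1-1}\le(1-\alpha+o(1))b .$$
As $q^2(1-\eta)>1$, we obtain $N(t_1)\le q^3bn^\circ$. If $t_1=t_2$, this gives $t_2\le q^3bc$.

Otherwise a probe starts at $t_1$. We have $D_F(\mu,bn^\circ)\ge b$, and $\|\hat\mu_{t_1}-\mu\|^2_{bn^\circ}=o(b)$ by (14) and (15). So $q^3bn^\circ$ is feasible for the probe, whose target $n$ thus satisfies $|n|\le q^3bc$.

If the probe reaches its planned end $t$, then $N(t)\ge n+(\eta|n|-2K)\mathbf 1\ge(1+\eta/2)n$. By (12), $G_t\ge(1+\eta/2-o(1))b\ge b_t$, and the stage ends. In all cases,
$$t_2\le(1+K\eta)q^4\,bc.\tag{16}$$

**Step 3: the final batch.** Let $\hat w$ be its proportions. By the Lipschitz property, used twice,
$$\sqrt{2D_Z(\mu,w^\star(\hat\mu_{t_2}))}\ge\sqrt{2/T}-2\|\hat\mu_{t_2}-\mu\| .$$
Hence $D_Z(\mu,\hat w)\ge(1-\eta-o(1))/T$. Set
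$$t=t_2+\lceil q^4T(L+\eta b)\rceil,\qquad\Lambda=L+b .$$
Then $N(t)\ge N(t_2)+(1-o(1))(t-t_2)\hat w$. Superadditivity, $D_F\ge D_Z$ and $g_{t_2}\ge(1-o(1))b$ give
$$D_Z(\mu,N(t))\ge q^2(L+\eta b),\qquad D_F(\mu,N(t))\ge q^2L+b .$$
By (14), $td_F^2=O(\Lambda)$ and $|\ln(t/t_F)|=o(\Lambda)$. Thus $X_t=o(\Lambda)$ and $b_t\le b+o(\Lambda)$. By (7), $\beta(t,\delta,\lambda)\le qL+b/q+o(\Lambda)$ for all $\lambda$.

Take $\lambda\in Alt_\mu$, and let $I=\frac12\|\hat\mu_t-\lambda\|^2_{N(t)}$ and $y=t\,d_F(\lambda)^2$.

- If $y\le1$, then $\sqrt{2I}\ge\sqrt{2D_F(\mu,N(t))}-1-\sqrt{2X_t}$. So $I\ge q^2L+b-o(\Lambda)$.
- If $1<y\le\Lambda^2$, then $p_{k(t)}(\lambda)\ge1/(2\Lambda^2)$. So $\beta(t,\delta,\lambda)\le qL+o(\Lambda)$, while $I\ge q^2(L+\eta b)-o(\Lambda)$.
- If $y>\Lambda^2$, then $\sqrt t\,\|\mu-\lambda\|\ge\Lambda-O(\sqrt\Lambda)$. So $I=\Omega(\Lambda^2)$ by (3).

In each case $I>\beta(t,\delta,\lambda)$, and therefore $\tau\le t$. With (10) and (16),
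$$\tau\le(1+K\eta)q^4\,\bar b\,c+q^4T(L+\eta\bar b)+1\quad\text{on }\mathcal E.\tag{17}$$

**Step 4: expectations.** Whether a stage is the last one can depend on its draw $W$, so we consider instead the first stage whose face is not coarse. Let $c^*$ be its value of $c_{V_F,\alpha}(\mu,\tilde W)$ if it exists and satisfies (I1), and let $c^*=0$ otherwise. These conditions are decided before its $W$ is drawn.

For a coarse face, (15) is at most $K\omega^2T/\eta\le\eta T$. Hence $c\le\eta T+c^*$ on $\mathcal E$.

If $n$ is feasible for $c_{V,\alpha}(\theta,w)$, then $n+\eta|n|u/(1-\eta)$ is feasible for $c_{V,\alpha}(\theta,\tilde w)$. Mixing with $u$ thus costs at most a factor $1/(1-\eta)$. Goodness and Lemma A.1(c) now give
$$\mathbb E[c^*]\le\gamma T/(1-\eta)^2 .$$
By Lemma 3.1 and Cauchy–Schwarz, $\mathbb E[\tau\mathbf 1_{\mathcal E^c}]=o(1)\,T(1+L+\ell)$. Combining these bounds with (17),
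$$\mathbb E[\tau]\le(f(\eta)+o(1))\,T\big(L+\gamma(\ell+B)\big)+1,$$
where $f(\eta)\to1$ as $\eta\to0$. Choosing $\eta$ small and then $B$ large proves (1).

### C.3 Batch complexity

The dimensions of the successive faces increase and are at most $K-1$. So there are at most $K$ stages, and $R\le K+1+2\,\#\{\text{probes}\}$. There are no probes if $\alpha=0$.

Let $\alpha>0$ and fix a face $F$. By (9), at most $1+\log_q2$ probes for $F$ start in one epoch. Consider a probe started at time $t$ in epoch $k$, and use (11) and Lemma B.1.

- If $t\le\omega t_F$, then $X_t>(1-\alpha)b_t/q$. The probability that epoch $k$ contains such a time is at most $e^{C_0}k^{\alpha-1}$.
- If $t\ge t_F/(2\omega)$, then $X_t>b_t$. The corresponding probability is at most $e^{C_0}k^{-q}$.
- The remaining times meet a bounded number of epochs.

The expected number of probes for $F$ is therefore $O((\ln t_F)^\alpha)$. With $B$ now fixed, $t_F\le\max\{t_0,\bar bT\}$ gives $\ln t_F=O(\ln T)$. Summing over faces proves (2). ∎

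## D Proofs for convex problems

### D.1 Proof of Theorem 3.5

We work in the local problem at $F$ and write $V=V_F$. Its regions, again denoted by $\Theta_i$, are convex cones that contain $V$ and have disjoint nonempty interiors.

For $h\in\mathbb R^K$, let $\sigma_w(h)=(2\sum_ah_a^2/w_a)^{1/2}$, with $0/0=0$. This is convex in $w$, being the Euclidean norm of a vector of nonnegative convex functions. For $h\ne0$, we have $D_{h^\perp}(\theta,w)=\langle h,\theta\rangle^2/\sigma_w(h)^2$.

Say that $(\theta,w)$ *certifies* $i$ if $\langle h,\theta\rangle\ge\sigma_w(h)$ for every linear form $h$ that is nonnegative on $\Theta_i$. The set of such pairs is convex. If $\theta$ has answer $i$ and $T_F(\theta)\le1$, then $\theta$ and its optimal proportions certify $i$. Indeed, $h^\perp\subseteq Alt_\theta$ for each such $h\ne0$.

Let $(\theta^i,w^i)$ certify $i$ and $(\theta^j,w^j)$ certify $j$. If $i\ne j$, let $h\neq0$ separate the two cones. If $i=j$, take any $h\ne0$ that is nonnegative on $\Theta_i$. In both cases $V\subseteq h^\perp$, so
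$$D_V(\theta^i,w^j)+D_V(\theta^j,w^i)\ge\frac{\sigma_{w^i}(h)^2}{\sigma_{w^j}(h)^2}+\frac{\sigma_{w^j}(h)^2}{\sigma_{w^i}(h)^2}\ge2.\tag{18}$$

Now let $\theta$ be random, with finite support in $\{T_F\le1\}$. We condition on the answer, in the spirit of Russo and Van Roy (2016). Let $p_i$ be the probability of answer $i$. Let $(\theta^i,w^i)$ be the conditional mean of $\theta$ and of its optimal proportions. This pair certifies $i$.

Set $\bar w=\sum_jp_jw^j$. The function $D_V$ is convex in its first argument and concave in its second. With (18),
$$\mathbb E[D_V(\theta,\bar w)]\ge\sum_{i,j}p_ip_jD_V(\theta^i,w^j)\ge1 .$$
By the minimax theorem, every finite subset of $\{T_F\le1\}$ admits $w$ with $D_V(\theta,w)\ge1$ on that subset. By compactness of $\Sigma_K$ and continuity, a single $w_F$ works for the whole set. Scaling $\theta$ gives the inequality of the theorem.

The point mass at $w_F$ is thus $1$-good, and Theorem 3.3 concludes. ∎

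### D.2 Upper bounds in Theorem 3.6

For a tie face, let $S$ be the set of arms at the threshold (TBP) or tied for first place (BAI), and let $m=|S|$. The set $S$ can only shrink from one stage to the next.

We start with $u$ and keep the current proportions as long as they are $1$-good. When they are not, we switch to the uniform proportions on $S$. With $J$ switches, $R\le J+2$. Below, $w$ is uniform on a set of $M$ arms containing $S$.

**TBP.** We have $T_F(\theta)=\sum_{a\in S}2/\theta_a^2$ and $D_{V_F}(\theta,w)=\sum_{a\in S}\theta_a^2/(2M)$. Their product is at least $m^2/M$. So $w$ is $1$-good if $M\le m^2$, and each switch replaces $M$ by less than $\sqrt M$. Hence $J\le1+\log_2\log_2K$.

**BAI.** Let $*$ be the best arm of $\theta$ in $S$. Let $\Delta_a$ be the gaps of the other arms of $S$, and $\bar\Delta$ their average. Then $T_F(\theta)$ is the least $|n|$ such that $\Delta_a\ge\sqrt{2/n_*+2/n_a}$ for all those arms. Jensen's inequality and Cauchy–Schwarz give
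$$T_F(\theta)\ge2(1+\sqrt{m-1})^2/\bar\Delta^2,\tag{19}$$
with equality when the gaps are equal. Vectors of $V_F$ are constant on $S$, so
$$D_{V_F}(\theta,w)\ge\frac1{2M}\min_x\big[x^2+(m-1)(\bar\Delta-x)^2\big]=\frac{(m-1)\bar\Delta^2}{2Mm}.$$
With $y=\sqrt{m-1}\ge1$, the product of the two bounds is at least $(y^2+y)/M$. So $w$ is $1$-good if $M\le y^2+y$, which includes the case $M=m$.

At a switch, $M-1\ge y^2+\max\{1,y-1\}\ge(y+1/5)^2$. Thus $\sqrt{M-1}$ decreases by at least $1/5$ at each switch, and stays at least $1$. This gives $J+2\le5\sqrt K$.

The upper bound for first positive arm follows from Theorem 3.5. ∎

### D.3 Lower bounds in Theorem 3.6

Take an algorithm satisfying (1) and (2) with $(\gamma,\alpha)=(1,0)$. For a tie $\lambda$ in a face $F$, let $\pi_\lambda$ be the law of its last proportions on $\{\tau=\infty\}$. By Lemma 2.1, $\mathbb E_\lambda[R]\le\bar R$, the mass of $\pi_\lambda$ is at least $1-2\delta$, and
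$$\int\frac{2}{\|\theta\|_w^2}\,\pi_\lambda(dw)\le(1+\varepsilon)T_F(\theta)\quad\text{for all }\theta\notin Z_F.\tag{20}$$
For a fixed Borel set $U\subseteq\Sigma_K$ and ties $\lambda'\to\lambda$, we claim that
$$\mathbb E_{\lambda'}[R]\ge\mathbb E_\lambda[R]+\pi_{\lambda'}(U)-\pi_\lambda(U)-o(1).\tag{21}$$
Given $\xi>0$, choose $t$ such that
$$\mathbb E_\lambda[R(t)]\ge\mathbb E_\lambda[R]-\xi,\qquad\mathbb P_\lambda(\tau\ge t,\ W(t)\in U)\le\pi_\lambda(U)+\xi .$$
By Lemma A.2(a), the left-hand sides change by $o(1)$ when $\lambda$ is replaced by $\lambda'$. If $\tau=\infty$, the last proportions are in $U$ and $W(t)$ is not, then $R\ge R(t)+1$. This proves (21).

We use ties that are zero on a set $S$ of size $m$ and negative elsewhere. A *step* chooses $S'\subset S$ of size $m'$, and lowers the coordinates in $S\setminus S'$ by a sufficiently small amount. Its *gain* is $\pi_{\lambda'}(U)-\pi_\lambda(U)$.

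A chain has at most $K$ steps, so we omit the errors that vanish as $\varepsilon,\delta\to0$. Then $R^\star$ is at least $1$ plus the sum of the gains. We write $w(S)=\sum_{a\in S}w_a$.

**TBP.** Taking $\theta=\mathbf 1_{S'}$ in (20) gives $\int w(S')^{-1}\,d\pi_{\lambda'}\le m'$. Let $S'$ consist of the $m'$ arms of $S$ with the smallest values of $\int w_a\,d\pi_\lambda$, so that $\int w(S')\,d\pi_\lambda\le m'/m$. For $U=\{w(S')\ge m^{-1/2}\}$, Markov's inequality gives a gain of at least $1-2m'/\sqrt m$.

Use the sizes $m_0=1$ and $m_{j+1}=4^{j+2}m_j^2$, in decreasing order. The losses $2^{-j-1}$ sum to at most $1$, and $\log_2m_j=6\cdot2^j-2j-6$. Thus $R^\star\ge J$ whenever $6\cdot2^J\le\log_2K$, which gives the bound.

**BAI.** For $a\in S$, (20) and the equality case of (19) give $\int w_a^{-1}\,d\pi_\lambda\le m+2\sqrt{m-1}\le2m$. We apply this to $\lambda$ and to $\lambda'$, and use the inequality between arithmetic and harmonic means:
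$$\int\frac{d\pi_\lambda}{w(S\setminus S')}\le\frac{2m}{m-m'},\qquad\int\frac{d\pi_{\lambda'}}{w(S')}\le1+\frac2{\sqrt{m'}} .$$
Since $1/w(S')\ge1+w(S\setminus S')$, the second bound gives $\int w(S\setminus S')\,d\pi_{\lambda'}\le2/\sqrt{m'}$. For $U=\{w(S\setminus S')\le8/\sqrt{m'}\}$, the gain is therefore at least
$$\frac34-\frac{16m}{(m-m')\sqrt{m'}} .$$
This exceeds $1/2$ when $m=(100(i+1))^2$ and $m'=(100i)^2$ with $i\ge1$. Hence $R^\star\ge1+\frac12(\lfloor\sqrt K/100\rfloor-1)\ge\sqrt K/200$.

**First positive arm.** For $S=\{j,\dots,K\}$ we have $T_F(\mathbf e_j)=2$. Then (20) gives $\pi_\lambda(w_j\le1/2)\le\varepsilon+2\delta$. Removing arm $j$ from $S$, with $U=\{w_{j+1}>1/2\}$, has a gain that tends to $1$. There are $K-1$ such steps, so $R^\star\ge K$. ∎
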